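# Adaptive Tracking with Binary-Valued Output Observations: Logarithmic Regret up to the Stability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive tracking for an unknown scalar plant $A(z)y_k=B(z)u_{k-1}$ whose output is seen only through a noisy binary sensor. The reference and the thresholds are bounded and adapted. The sensor noise is independent, with known densities that are uniformly positive on bounded sets. For stable minimum-phase plants, Zhang and Guo obtained tracking regret $O(n^{1/2+\epsilon})$. We construct one controller under which, almost surely, the tracking error tends to zero and the regret is $O(\log n)$ for every plant with $A(z)B(z)\ne0$ in $|z|<1$. Poles and zeros on the unit circle are allowed. No excitation condition is needed, and the orders, parameter bounds and sign of the gain are unknown. For stable minimum-phase plants and equicontinuous densities, the Fisher-weighted regret is at most $(1+\epsilon)L_n+O(\log\log n)$, where $L_n$ is a log-determinant of the lagged reference. Two converses hold for every controller and almost every plant at rest, under equicontinuous densities and deterministic thresholds. For stable minimum-phase plants and deterministic references with $L_n\to\infty$, the leading term $L_n$ cannot be reduced. If $AB$ vanishes in $|z|<1$, the average error in tracking a random $\pm1$ reference cannot tend to zero. The controller uses infinitely many forecasters, and no claim of computational efficiency is made.

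**Index Terms:** adaptive control, binary-valued observations, logarithmic regret, marginal stability, lower bounds.

## I. Introduction

A binary sensor reports only whether a noisy signal exceeds a threshold. Switches, comparators and one-bit converters are of this kind, and identification from their readings has been studied extensively since [2].

Adaptive control with such sensors is less developed. Tracking has been treated for a single unknown gain [3], for finite-impulse-response systems with periodic references [4], and for two-parameter systems with persistently exciting references [5]. Regulation from the sign of the regulation error is treated in [6]. The recursive estimator of [7] has prediction regret $O(\log n)$ without excitation, but it needs observed, bounded regressors and a known bounded parameter set. When the plant has poles, the regressor contains unobserved outputs.

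Zhang and Guo [1] dealt with this obstacle by estimating a growing segment of the impulse response. For stable minimum-phase plants and arbitrary bounded references, their Theorem 2 states that
$$\sum_{k\le n}(y_k-y_k^*)^2=O(n^{\delta}\log^a n)\quad\text{a.s.},$$
where $a>1$ and $\delta>1/2$ can be taken arbitrarily close to $1/2$. This is the closest earlier result, and the best that we know for this problem.

With exact output measurements, the regret of self-tuning regulators obeys logarithm laws. See Lai [8], Lai and Wei [9], Guo [10] and, for a recent law involving the reference energy, Liu [11]. Polylogarithmic prediction regret is also known for marginally stable systems with real-valued measurements [12]. Two difficulties prevent a direct transfer to binary sensors. First, a bit hardly distinguishes a large error from an enormous one, so likelihood arguments control only truncated errors. Second, a pole on the unit circle makes the impulse response non-summable, and a zero on the unit circle can force the input to be unbounded.

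This paper makes three contributions.

1. Under the assumptions of [1] on the noise, thresholds and reference, the regret is reduced to $O(\log n)$ and the tracking error itself tends to zero. The stability assumption is weakened at the same time, to allow poles and zeros of any multiplicity on the unit circle (Theorem 1).
2. For stable minimum-phase plants and equicontinuous densities, the leading term of the Fisher-weighted regret is bounded by an explicit functional of the reference (Theorem 2). With deterministic references and thresholds, no controller does better on a set of plants at rest of positive measure, provided the functional diverges (Theorem 3(a)).
3. For equicontinuous densities, deterministic thresholds and a random $\pm1$ reference, the weakened assumption is necessary for almost every plant at rest (Theorem 3(b)).

Several ingredients are borrowed. Choosing the input so that a Bayesian forecast takes a prescribed value follows posterior matching [13], [14] and defensive forecasting [15]. The mixture bounds and the almost-everywhere converse follow universal coding [16], [17]. Occasional probing appears in [9]. Counting errors at all accuracy levels simultaneously is the uniform-PAC viewpoint [18]. The factorization in Lemma 1 is the scattered look-ahead identity of digital filtering [19]. That explosive modes require a positive information rate is familiar from [20]. The main new step is an induction from fine to coarse accuracy levels, which turns information from a saturating sensor into a bound on the size of the error.

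Section II formulates the problem, Section III gives the controller and the theorems, and Section IV contains the proofs. Examples and concluding remarks follow.

*Notations.* We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $[x]_b=\max\{-b,\min\{x,b\}\}$. The divergence between Bernoulli laws is $\mathrm{KL}(\mu,\nu)$. Positive deterministic constants are denoted by $C$, and almost surely finite random variables by $\xi$. Both may change from line to line. They may depend on the plant, the noise laws and the bound $K$ below, but not on time or on a varying accuracy level.

## II. Problem formulation

Consider the system
$$A(z)y_k=B(z)u_{k-1},\qquad s_k=I(y_k+w_k>c_{k-1}),\qquad k\ge1,$$
where $z$ is the backward shift, $u_k=0$ for $k<0$, and
$$A(z)=1+a_1z+\dots+a_pz^p,\qquad B(z)=b_1+b_2z+\dots+b_qz^{q-1}.$$
The orders $p\ge0$ and $q\ge1$, the coefficients, and the deterministic initial outputs are unknown. Put $d=p+q$.

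We set $y_k=y_k^*=0$ for $k\le0$ and move the initial outputs into a forcing term:
$$A(z)y_k=B(z)u_{k-1}+h_k,\qquad h_k=0\ \text{ unless }1\le k\le p.\tag{1}$$
The plant is the vector $\theta=(a,b,h)\in\mathbb R^{2p+q}$. It is *at rest* if $h=0$.

At step $k$ the controller reads the reference $y_k^*$ and the threshold $c_{k-1}$, chooses $u_{k-1}$, and observes $s_k$. The tracking error is $e_k=y_k-y_k^*$. The regret is $\sum_{k\le n}e_k^2$, and $J_n=\frac1n\sum_{k\le n}e_k^2$. Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1.** $A(z)B(z)\ne0$ for $|z|<1$.

**Assumption 2.** The variables $y_k^*$ and $c_{k-1}$ are $\mathcal F_{k-1}$-measurable and bounded in modulus by a constant $K\ge1$, which need not be known.

**Assumption 3.** The noise $w_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Its distribution function $F_k$ and density $f_k$ are known, and $\inf_k\inf_{|x|\le b}f_k(x)>0$ for every $b$.

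The next assumption is not used in Theorem 1.

**Assumption 4.** The family $\{f_k\}$ is uniformly equicontinuous on every bounded interval.

**Remark 1.** Assumptions 2 and 3 are those of [1]. That paper also requires $A(z)B(z)\neq0$ for $|z|\le1$, and we call such a plant *stable minimum-phase*. Assumption 4 holds for i.i.d. noise with a continuous density. Since densities integrate to one, it implies that the $f_k$ are uniformly bounded on bounded intervals.

Define
$$\Phi_k(y)=1-F_k(c_{k-1}-y),\qquad \mu_k=\Phi_k(y_k),\qquad \mu_k^*=\Phi_k(y_k^*).$$
By Assumptions 2 and 3, on each bounded interval the functions $\Phi_k$ have slope bounded below, and values bounded away from $0$ and $1$, uniformly in $k$. In particular, there is $\kappa>0$ such that
$$\kappa\le\Phi_k(y_k^*+x)\le1-\kappa\qquad(|x|\le1).\tag{2}$$

The controller uses an auxiliary random variable $v_k$ at step $k$. Enlarging the filtration if necessary, we take $v_k$ to be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, and $w_k$ to be independent of $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(v_k)$. Then $\mathbb P(s_k=1\mid\mathcal G_k)=\mu_k$. We write $\ell_k(\nu)=\nu^{s_k}(1-\nu)^{1-s_k}$.

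## III. Main results

### A. Adaptive prediction

A *model* $\vartheta$ is a parameter vector of the form (1), of any orders, with no stability restriction. Let $y_k^\vartheta$ be its output under the inputs actually applied. Let
$$y_k^\vartheta(u)=y_k^\vartheta(0)+b_1^\vartheta u$$
be the value obtained when $u_{k-1}$ is replaced by $u$. Define
$$Y_k^\vartheta=\max\{1,|y_1^\vartheta|,\dots,|y_k^\vartheta|\},\qquad r_k^\vartheta(u)=\frac{y_k^\vartheta(u)-y_k^*}{\max\{Y_{k-1}^\vartheta,|y_k^\vartheta(u)|\}},$$
$$r_k^\vartheta=r_k^\vartheta(u_{k-1}),\qquad N_n^\vartheta(m)=\#\{1\le k\le n:|r_k^\vartheta|\ge1/m\}.$$
The superscript is dropped for the true plant, so $r_k=e_k/Y_k$.

Let $\Pi$ be the prior that gives the orders $(p,q)$ probability $2^{-p-q-1}$ and is standard Gaussian given the orders. At step $k$ the controller holds a guess $\sigma_k\in\{-1,1\}$ of the sign of $b_1$. Put
$$\bar u_k=\max\{1,|u_0|,\dots,|u_{k-1}|\},\qquad U_k=e^{\sqrt k}\,\bar u_{k-1},$$
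with $\bar u_0=Y_0^\vartheta=1$. A model is *admissible* at step $k$ if
$$\sigma_kb_1^\vartheta U_k\ge|y_k^\vartheta(0)-y_k^*|.\tag{3}$$

An *expert* announces a forecast $\nu_k(u)$ of the probability that $s_k=1$, as a function of the input $u$. It *abstains* by announcing $\nu_k(u)\equiv\mu_k^*$. We use two families.

**Model experts.** These are indexed by an integer $m\ge1$ and a model $\vartheta$, with prior $2^{-m-1}\Pi(d\vartheta)$. If $\vartheta$ is admissible, the forecast is
$$\nu_k(u)=\mu_k^*+\int_0^{[y_k^\vartheta(u)-y_k^*]_1}\min\{m,f_k(c_{k-1}-y_k^*-x)\}\,dx.\tag{4}$$
Otherwise the expert abstains.

**Cell experts.** These are indexed by an integer $m\ge1$ and a half-open dyadic cube $Q$ of side $2^{-m}$ in one of the parameter spaces, with prior $2^{-m-1}\Pi(Q)$. At step $k$ the expert selects, from a fixed enumeration of the rational points of $Q$, the first $\vartheta$ with
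$$N_{k-1}^\vartheta(m^2)\le m^{14}.\tag{5}$$
If such a point exists and is admissible, the forecast is
$$\nu_k(u)=\Phi_k\Big(y_k^*+\frac{\chi(m\,r_k^\vartheta(u))}{8m}\Big),\qquad \chi(x)=\operatorname{sgn}(x)\min\{1,(4|x|-1)^+\}.\tag{6}$$
Otherwise the expert abstains. Note that $\chi(x)=0$ for $|x|\le1/4$ and $|\chi(x)|=1$ for $|x|\ge1/2$.

Let $\pi$ be the resulting probability measure on all experts.

### B. Adaptive tracking control

*1) Main ideas.* The input is chosen so that the posterior mean forecast equals $\mu_k^*$. Then the experts collectively never gain likelihood against the hypothesis of perfect tracking. A tracking error would let a well-informed expert gain, so errors must be rare.

The model experts bound the sum of truncated squared errors. The cell experts bound the size of the errors: if errors are rare at accuracy $m^{-2}$, one cell expert predicts well enough to make them rare at accuracy $m^{-1}$. A sparse probing signal determines the sign of $b_1$.

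*2) Adaptive controller.* Let $T_0=0$ and $T_j=2^{j!}$ for $j\ge1$. Block $j$ consists of the steps $T_j<k\le T_{j+1}$. Put
$$\lambda_j=(T_{j+1}-T_j)^{-1},\qquad \gamma_j=(j+1)^{-1/4},\qquad Z_j=\sum_{k\le T_j}v_ks_k.$$

**Algorithm 1.** Set $W_0(i)=1$ for every expert $i$. At step $k$ of block $j$:

1. Put $\sigma_k=\operatorname{sgn}Z_j$ if $|Z_j|>j^{2/3}$, and $\sigma_k=(-1)^j$ otherwise.
2. Let $u_{k-1}^0$ be the smallest solution in $[-U_k,U_k]$ of
$$\int\big(\nu_k^i(u)-\mu_k^*\big)W_{k-1}(i)\,\pi(di)=0.\tag{7}$$
3. Draw $v_k$, equal to $1$ and $-1$ with probability $\lambda_j/2$ each and to $0$ otherwise. Apply $u_{k-1}=u_{k-1}^0+\gamma_jv_k$.
4. Observe $s_k$ and set
$$W_k(i)=W_{k-1}(i)\,\frac{\ell_k(\nu_k^i(u_{k-1}^0))}{\ell_k(\mu_k^*)}.$$

Every forecast is continuous in $u$ and lies in $[\kappa,1-\kappa]$. By (3), it satisfies
$$\nu_k(-\sigma_kU_k)\le\mu_k^*\le\nu_k(\sigma_kU_k).$$
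Dominated convergence and the intermediate value theorem show that (7) has a smallest solution, which is $\mathcal F_{k-1}$-measurable. Since $\ell_k$ is affine, (7) gives, on every sample path,
$$\int W_n(i)\,\pi(di)=1\qquad(n\ge0).\tag{8}$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 achieves*
$$y_n-y_n^*\to0\qquad\text{and}\qquad\sum_{k=1}^n(y_k-y_k^*)^2=O(\log n)\qquad\text{a.s.}$$
*The input grows at most polynomially, and it is bounded if $B$ has no zero on the unit circle.*

To describe the leading constant, define the Fisher information of one bit at the reference, and the corresponding weighted regret:
$$\mathcal I_k=\frac{f_k^2(c_{k-1}-y_k^*)}{\mu_k^*(1-\mu_k^*)},\qquad \mathcal E_n=\sum_{k=1}^n\mathcal I_ke_k^2.$$
Under Assumptions 2–4 we have $1/C\le\mathcal I_k\le C$. Define also
$$\psi_k=[y_k^*,\dots,y_{k-d+1}^*]^\top,\qquad R_n=I+\sum_{k=1}^n\psi_k\psi_k^\top,\qquad L_n=\log\det R_n.$$
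The arithmetic–geometric mean inequality gives $L_n\le d\log(1+nK^2)$.

**Theorem 2.** *Let Assumptions 2–4 hold and let the plant be stable minimum-phase. Then, for every $\epsilon>0$, Algorithm 1 achieves*
$$\mathcal E_n\le(1+\epsilon)L_n+O(\log\log n)\qquad\text{a.s.}$$
*In particular, $\limsup_n\mathcal E_n/\log n\le p+q$ a.s.*

### C. Lower bounds

Here $p$ and $q$ are fixed, plants are at rest, and "almost every" refers to Lebesgue measure on $(a,b)\in\mathbb R^d$. A *controller* chooses $u_{k-1}$ as a measurable function of $s_1,\dots,s_{k-1}$, of $y_1^*,\dots,y_k^*$, and of a random seed independent of the noise and the reference. The function may depend on the orders, thresholds and noise laws. It may also depend on the entire reference when the reference is deterministic.

**Theorem 3.** *Let Assumptions 2–4 hold with deterministic thresholds, and fix any controller.*

*(a) If the reference is deterministic and $L_n\to\infty$, then for almost every stable minimum-phase plant,*
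$$\liminf_{n\to\infty}\mathcal E_n/L_n\ge1\qquad\text{a.s.}$$

*(b) If the reference is i.i.d. uniform on $\{-1,1\}$ and independent of the noise, then for almost every plant that violates Assumption 1,*
$$\limsup_{n\to\infty}J_n>0\qquad\text{a.s.}$$

An exceptional set cannot be avoided, because a controller designed for one given plant with $b_1\neq0$ tracks exactly on that plant. Theorems 2 and 3(a) together give an exact law.

**Corollary 1.** *Let Assumptions 2–4 hold with deterministic reference and thresholds, and suppose $L_n/\log\log n\to\infty$. For almost every stable minimum-phase plant at rest, Algorithm 1 satisfies $\mathcal E_n/L_n\to1$ a.s.*

## IV. Proof of main results

### A. Proof of Theorem 1

The first three lemmas are deterministic.

**Lemma 1.** *Let $P$ be a polynomial of degree at most $d$ with no zero in $|z|<1$, and let $D_t=0$ for $t\le0$. Suppose $|P(z)D_t|\le\delta$ for all $t\le k$, and $|D_t|\le\eta$ for all but at most $N$ indices $t<k$. Then*
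$$|D_k|\le2^d\eta+(dN+1)^d\delta/|P(0)|.$$

*Proof.* Write $P(z)=P(0)\prod_{i=1}^d(1-\zeta_iz)$ with $|\zeta_i|\le1$. For $l\ge1$,
$$\prod_{i=1}^d(1-\zeta_i^lz^l)=\frac{P(z)}{P(0)}\prod_{i=1}^d\sum_{j=0}^{l-1}(\zeta_iz)^j.$$
The absolute values of the coefficients sum to at most $2^d$ on the left, and to at most $l^d$ in the last product. Applying both sides to $D_k$ gives
$$|D_k|\le2^d\max_{1\le i\le d}|D_{k-il}|+l^d\delta/|P(0)|.$$
Each exceptional index belongs to $\{k-l,\dots,k-dl\}$ for at most $d$ values of $l$. Hence some $l\le dN+1$ avoids all of them. ∎

Let $\vartheta=(a',b',h')$ have the same orders as $\theta$, with polynomials $A'$ and $B'$. Put $D_k=y_k^\vartheta-y_k$. Eliminating the input from (1) gives
$$A'(z)B(z)D_k=\big(A(z)B'(z)-A'(z)B(z)\big)y_k+B(z)h_k'-B'(z)h_k.\tag{9}$$
Put $\delta_0=\min\{1,|b_1|/2\}$, which is positive by Assumption 1.

**Lemma 2.** *Let $\|\vartheta-\theta\|_\infty\le\delta\le\delta_0$.*

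*(a) For all $n\ge1$, $\max_{k\le n}|D_k|\le Cn^d\delta\max\{Y_n,Y_n^\vartheta\}$.*

*(b) There is a constant $m_0$ with the following property. If $m\ge m_0$, $\delta\le2^{-m}$, and both $\theta$ and $\vartheta$ satisfy (5) at step $k$, then*
$$Y_{k-1}^\vartheta\le2Y_{k-1},\qquad |r_k^\vartheta-r_k|\le\frac1{16m}.$$

*Proof.* Fix $n$ and put $\bar Y=\max\{Y_n,Y_n^\vartheta\}$. Adding $(A-A')BD_t$ to both sides of (9) gives
$$|A(z)B(z)D_t|\le C\delta\bar Y\qquad(t\le n).$$
Lemma 1 with $P=AB$, $\eta=0$ and $N=n$ proves (a).

For (b), take $n\in\{k-1,k\}$. For all but at most $2m^{14}$ indices $t<n$, both $|r_t|$ and $|r_t^\vartheta|$ are below $m^{-2}$, so that $|D_t|\le2\bar Y/m^2$. Applying Lemma 1 at every time up to $n$ gives
$$|Y_n^\vartheta-Y_n|\le\max_{t\le n}|D_t|\le C(m^{-2}+m^{14d}2^{-m})\bar Y\le C\bar Y/m^2.$$
For large $m$, therefore, $Y_n$ and $Y_n^\vartheta$ are within a factor of two. Since $|r_k|\le1+K$,
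$$|r_k^\vartheta-r_k|\le\frac{|D_k|+|r_k|\,|Y_k^\vartheta-Y_k|}{Y_k^\vartheta}\le\frac C{m^2}.$$
This proves (b). ∎

**Lemma 3.** *(a) If $|r_k|<1/2$, then $Y_k\le\max\{Y_{k-1},2K\}$. Moreover, for $m\ge2$,*
$$\log Y_n\le C\sqrt n\,(1+N_n(m)).$$

*(b) There is a constant $k_0$ such that $\vartheta$ is admissible at step $k$ whenever*
$$k>k_0,\qquad\sigma_k=\operatorname{sgn}b_1,\qquad\|\vartheta-\theta\|_\infty\le\delta_0,\qquad Y_{k-1}^\vartheta\le2Y_{k-1}.$$

*Proof.* By Assumption 1, the first $k$ coefficients of $1/A$, and those of $1/B$, have absolute sum at most $Ck^d$. Thus
$$Y_k\le Ck^d\bar u_k,\qquad \bar u_k\le Ck^dY_k.\tag{10}$$
The algorithm ensures $\bar u_k\le2e^{\sqrt k}\bar u_{k-1}$, so $Y_k\le Ce^{2\sqrt k}Y_{k-1}$.

If $|r_k|<1/2$ and $Y_k>Y_{k-1}$, then $Y_k=|y_k|\le K+Y_k/2$, so $Y_k\le2K$. Hence, up to time $n$, the sequence $\max\{Y_k,2K\}$ increases at most $N_n(m)$ times, each time by a factor at most $Ce^{2\sqrt n}$. This proves (a).

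Under the conditions of (b), we have $\sigma_kb_1^\vartheta\ge|b_1|/2$. By (10),
$$|y_k^\vartheta(0)-y_k^*|\le C(Y_{k-1}^\vartheta+\bar u_{k-1})\le Ck^d\bar u_{k-1}.$$
For large $k$ this is at most $|b_1|U_k/2$. ∎

From now on, the forecast $\nu_k$ of an expert means its value at $u_{k-1}^0$. A step is *safe* for the expert if $\nu_k$ lies in the closed interval between $\mu_k^*$ and $\mu_k$. This event belongs to $\mathcal G_k$.

**Lemma 4.** *Fix an expert, and let $X_n$ count its unsafe steps up to $n$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$\sum_{k\le n}(\nu_k-\mu_k^*)^2\le\log W_n+2x+CX_n\qquad\text{for all }n.$$
*The constant does not depend on the expert.*

*Proof.* At a safe step, omit the index $k$ and put
$$g(t)=t\sqrt{\mu^*/\nu}+(1-t)\sqrt{(1-\mu^*)/(1-\nu)}.$$
The slope of $g$ has the sign of $\mu^*-\nu$, so safety gives $g(\mu)\le g(\nu)$. Also
$$g(\nu)=\sqrt{\nu\mu^*}+\sqrt{(1-\nu)(1-\mu^*)}\le\sqrt{1-(\nu-\mu^*)^2}\le e^{-(\nu-\mu^*)^2/2}.$$
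The first inequality follows by writing $\nu=\sin^2\alpha$ and $\mu^*=\sin^2\beta$, since then $g(\nu)=\cos(\alpha-\beta)$ and $\nu-\mu^*=\sin(\alpha-\beta)\sin(\alpha+\beta)$.

Consequently, the product over safe steps of
$$\big(\ell_k(\mu_k^*)/\ell_k(\nu_k)\big)^{1/2}e^{(\nu_k-\mu_k^*)^2/2}$$
is a nonnegative supermartingale. By Lemma A1 it stays below $e^x$ with probability at least $1-e^{-x}$. This is the asserted inequality restricted to the safe steps. Each unsafe step costs at most $1+\log(1/\kappa)$, by (2). ∎

Call step $k$ a *probe* if $v_k\ne0$, and let $M_n$ count the probes up to $n$. The numbers of probes in different blocks are independent, with mean one and variance at most one. The strong law gives
$$M_{T_j}=O(j),\qquad M_n=O(\log\log n)\qquad\text{a.s.}\tag{11}$$

The next lemma is the key step.

**Lemma 5.** *There is an almost surely finite $\xi$ with the following property. Whenever $1\le\tau\le n$ and $\sigma_k=\operatorname{sgn}b_1$ for all $\tau<k\le n$, we have*
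$$N_n(m)\le m^7\qquad\text{for all integers }m\ge\max\{\xi,\tau\},\tag{12}$$
$$\sum_{k\le n}\min\{1,e_k^2\}\le\xi\big(\tau+\log(nY_n)\big).\tag{13}$$

*Proof of (12).* Let $Q_m$ be the dyadic cube of side $2^{-m}$ containing $\theta$. The cell expert $(m,Q_m)$ has prior mass at least $e^{-Cm}$, so (8) gives $\log W_n\le Cm$ for this expert. Apply Lemma 4 with $x=m$ and the Borel–Cantelli lemma. Almost surely, for all large $m$ and all $n$,
$$\sum_{k\le n}(\nu_k-\mu_k^*)^2\le C(m+X_n).\tag{14}$$

For $\vartheta\in Q_m$, the function $r_k^\vartheta(\cdot)$ is Lipschitz with constant $C_0=K(|b_1|+1)$. Call step $k$ *perturbed* if
$$C_0|u_{k-1}-u_{k-1}^0|>\frac1{16m}.$$
Perturbed steps are probes in blocks $j\le Cm^4$. By (11), there are at most $\xi m^4$ of them.

We claim that, for $m\ge\max\{\xi,\tau\}$ with a suitable $\xi\ge2$,
$$N_n(m^2)\le m^{14}\quad\Longrightarrow\quad N_n(m)\le m^7.\tag{15}$$

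Assume the left side and let $k\le n$. Then $\theta$ satisfies (5). For fixed inputs, each condition $|r_t^\vartheta|<m^{-2}$ is open in $\vartheta$. So some rational point of $Q_m$ also satisfies (5), and the expert selects a model $\vartheta$. By Lemma 2(b), if $k$ is not perturbed,
$$|r_k^\vartheta(u_{k-1}^0)-r_k|\le\frac1{8m}.\tag{16}$$

Every unperturbed step is safe. Indeed, if $\nu_k\ne\mu_k^*$, then $|r_k^\vartheta(u_{k-1}^0)|>1/(4m)$. By (16), $e_k$ has the same sign as this quantity, and $|e_k|\ge|r_k|\ge1/(8m)$. The argument of $\Phi_k$ in (6) therefore lies between $y_k^*$ and $y_k$. Hence $X_n\le\xi m^4$.

Now let $k>\max\{\tau,k_0\}$ be unperturbed, with $|r_k|\ge1/m$. Lemmas 2(b) and 3(b) show that $\vartheta$ is admissible. By (16), $|\chi|=1$ in (6), so $|\nu_k-\mu_k^*|\ge1/(Cm)$. Thus (14) yields
$$N_n(m)\le\tau+k_0+\xi m^4+Cm^2(m+\xi m^4).$$
Since $\tau\le m$, this is at most $m^7$ once $m$ exceeds a random level independent of $n$ and $\tau$. This proves (15).

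Finally, $N_n(m')\le(m')^7$ holds trivially for $m'\ge n$. Start from such an $m'$ of the form $m^{2^i}$, and apply (15) $i$ times. This proves (12).

*Proof of (13).* Let $\mathcal B$ be the maximum-norm ball about $\theta$ of radius $\delta_0/(C_1n^{d+1}Y_n)$, where $C_1$ is a large constant. For $\vartheta\in\mathcal B$, Lemma 2(a) and the inequality $Y_n^\vartheta\le Y_n+\max_{k\le n}|D_k|$ give
$$\max_{k\le n}|D_k|\le1/n.$$
By Lemma 3(b), every model in $\mathcal B$ is admissible for $\max\{\tau,k_0\}<k\le n$. If such a step is not a probe, the forecasts of the model experts $(1,\vartheta)$ and $(1,\theta)$ differ by at most $1/n$. Therefore, by (2),
$$\log W_n(1,\vartheta)\ge\log W_n(1,\theta)-C(\tau+M_n).$$
Integrating over $\mathcal B$ and using (8), we obtain
$$\log W_n(1,\theta)\le C\big(\tau+M_n+\log(nY_n)\big).$$

By (4), the expert $(1,\theta)$ is safe at every step that is not a probe. If $\theta$ is also admissible at that step, then $|\nu_k-\mu_k^*|\ge\min\{1,|e_k|\}/C$. Almost surely, the inequality of Lemma 4 holds for this expert with some finite $x$. Together with (11), this proves (13). ∎

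**Lemma 6.** *Almost surely, $\sigma_k=\operatorname{sgn}b_1$ for all large $k$.*

*Proof.* Put $\sigma=\operatorname{sgn}b_1$ and $y_k^0=y_k^\theta(u_{k-1}^0)$. In block $j$,
$$\Delta_k:=\sigma\,\mathbb E[v_ks_k\mid\mathcal F_{k-1}]=\frac{\lambda_j}2\Big(\Phi_k(y_k^0+|b_1|\gamma_j)-\Phi_k(y_k^0-|b_1|\gamma_j)\Big)\ge0.$$
If $|e_k|\le1$, then $|y_k^0|\le K+1+|b_1|$, and so $\Delta_k\ge\lambda_j\gamma_j/C$.

The block sums of $\sigma v_ks_k-\Delta_k$ are martingale differences with variance at most one. Since $\sum j^{-4/3}<\infty$, martingale convergence and Kronecker's lemma give
$$\sigma Z_j=\sum_{k\le T_j}\Delta_k+o(j^{2/3})\qquad\text{a.s.}\tag{17}$$
In particular, $\sigma Z_j>-j^{2/3}$ eventually. Hence every sufficiently late block with $(-1)^j=\sigma$ uses the correct sign.

For such a block, apply Lemma 5 with $\tau=m=T_j$ and $n=T_{j+1}=T_j^{j+1}$. By (12) and Lemma 3(a),
$$\log Y_n\le C\sqrt n\,(1+T_j^7)=o(n).$$
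By (13), only $o(n)$ steps up to $n$ have $|e_k|>1$. The block has $(1-o(1))n$ steps, so it contributes at least $\gamma_j/C$ to the sum in (17).

These blocks include every second block from some point on. Thus $\sigma Z_j\ge j^{3/4}/C$ for all large $j$, which eventually exceeds $j^{2/3}$. ∎

*Proof of Theorem 1.* By Lemma 6, Lemma 5 applies with one finite random $\tau$ and all $n\ge\tau$. By (12), for each large $m$, only finitely many steps have $|r_k|\ge1/m$. Thus $r_k\to0$.

Lemma 3(a) now shows that $Y_k$ is bounded, so $e_k=r_kY_k\to0$. Inequality (13) then gives $\sum_{k\le n}e_k^2=O(\log n)$. The claims about the input follow from (10) and from (1). ∎

### B. Proof of Theorem 2

**Lemma 7.** *Let $\nu_k$ be $\mathcal G_k$-measurable with values in $[\kappa',1-\kappa']$, for some constant $\kappa'>0$. Under any controller,*
$$\sum_{k\le n}\log\frac{\ell_k(\mu_k)}{\ell_k(\nu_k)}=(1+o(1))\sum_{k\le n}\mathrm{KL}(\mu_k,\nu_k)+O(1)\qquad\text{a.s.}$$

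*Proof.* The conditional mean of the $k$th term is $\mathrm{KL}(\mu_k,\nu_k)$. Since $x\log^2x\le(x-1)^2$ for $x>0$, its conditional second moment is at most $2(\mu_k-\nu_k)^2/\kappa'$. By Pinsker's inequality, this is at most $\mathrm{KL}(\mu_k,\nu_k)/\kappa'$. Apply Lemma A2. ∎

Taylor's formula, (2) and Assumption 4 give, uniformly in $k$,
$$\mathrm{KL}(\Phi_k(y_k^*+e),\mu_k^*)=\big(\tfrac12+o(1)\big)\mathcal I_ke^2\qquad(e\to0).\tag{18}$$
The left side is also at most $\log(1/\kappa)$, so it is at most $Ce^2$ for every real $e$.

Put $\Lambda_n=\prod_{k\le n}\ell_k(\mu_k)/\ell_k(\mu_k^*)$. Since $e_k\to0$ by Theorem 1, Lemma 7 and (18) imply
$$\log\Lambda_n=\big(\tfrac12+o(1)\big)\mathcal E_n+O(1)\qquad\text{a.s.}\tag{19}$$

*Step 1: a bound by prior mass.* Fix an integer $m$ that bounds every $f_k$ on $[-2K-1,2K+1]$. When $\vartheta$ is admissible, the model expert $(m,\vartheta)$ then forecasts
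$$\nu_k^\vartheta=\Phi_k\big(y_k^*+[y_k^\vartheta(u_{k-1}^0)-y_k^*]_1\big).$$
Put $V_n(\vartheta)=\sum_{k\le n}(\nu_k^\vartheta-\mu_k)^2$, and fix $t\ge1$. For $\nu\in[\kappa,1-\kappa]$ and $\mu\in[0,1]$,
$$\mu^{1+t}\nu^{-t}+(1-\mu)^{1+t}(1-\nu)^{-t}\le e^{C_t(\mu-\nu)^2}.$$
Indeed, the left side equals one and has zero derivative at $\mu=\nu$, and its second derivative in $\mu$ is bounded. Consequently,
$$\int\Big(\frac{\Lambda_n}{W_n(m,\vartheta)}\Big)^te^{-C_tV_n(\vartheta)}\,\Pi(d\vartheta)\tag{20}$$
is a nonnegative supermartingale. By Lemma A1, it is almost surely bounded in $n$.

Define
$$\mathcal B_n=\Big\{\vartheta:\|\vartheta-\theta\|_\infty\le\delta_0,\ \sum_{k\le n}(y_k^\vartheta-y_k)^2\le1\Big\}.$$
Choose a finite random $k_1\ge k_0$ after which the sign is correct and $|e_k|\le1$. By Lemma 3(b), all models in $\mathcal B_n$ are admissible for $k_1<k\le n$. If such a step is not a probe, then $|\nu_k^\vartheta-\mu_k|\le m|y_k^\vartheta-y_k|$. Thus, on $\mathcal B_n$,
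$$V_n\le m^2+k_1+M_n=O(\log\log n).$$

By (8), Jensen's inequality on $\mathcal B_n$, and the boundedness of (20),
$$\frac{2^{m+1}}{\Lambda_n}\ge\int_{\mathcal B_n}\frac{W_n(m,\vartheta)}{\Lambda_n}\,\Pi(d\vartheta)\ge\Pi(\mathcal B_n)^{1+1/t}\,e^{-O(\log\log n)}.$$
Hence
$$\log\Lambda_n\le\Big(1+\frac1t\Big)\log\frac1{\Pi(\mathcal B_n)}+O(\log\log n).\tag{21}$$

*Step 2: the prior mass.* Put $x=(a'-a,b'-b)\in\mathbb R^d$. The polynomial
$$AB'-A'B=A(B'-B)-(A'-A)B$$
has degree at most $d-1$. Its coefficient vector is $S_\theta x$, for a $d\times d$ matrix $S_\theta$. Therefore
$$(AB'-A'B)y_k^*=\psi_k^\top S_\theta x.\tag{22}$$

For $\vartheta$ near $\theta$, the filter $1/(A'B)$ has uniformly bounded $\ell^2$ gain. Put $\Gamma_n=I+S_\theta^\top(R_n-I)S_\theta$. By (9) and (22),
$$\sum_{k\le n}D_k^2\le C\Big(x^\top\Gamma_nx+\|x\|^2\sum_{k\le n}e_k^2+\|h'-h\|^2\Big).$$
Since $\Gamma_n\ge I$, for a small constant $\delta>0$ the set $\mathcal B_n$ contains all models with
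$$\|h'-h\|\le\delta,\qquad x^\top\Gamma_nx\le\delta^2\Big(1+\sum_{k\le n}e_k^2\Big)^{-1}.$$
Moreover,
$$\det\Gamma_n=\det\big(I+(R_n-I)^{1/2}S_\theta S_\theta^\top(R_n-I)^{1/2}\big)\le C\det R_n.$$
The volume formula for an ellipsoid and Theorem 1 now give
$$2\log\frac1{\Pi(\mathcal B_n)}\le L_n+d\log\Big(1+\sum_{k\le n}e_k^2\Big)+C=L_n+O(\log\log n).$$
Combine this with (19) and (21), and take $t>1/\epsilon$. ∎

### C. Proof of Theorem 3

The *record* consists of the seed, the reference values and the observed bits. It determines the inputs, and hence the output that each plant would produce. Let $\mathbb P_\theta$ be the law of the record for plant $\theta$. In this subsection, $\mathcal G_k$ is generated by the seed, $y_1^*,\dots,y_k^*$ and $w_1,\dots,w_{k-1}$.

Let $\nu_k$ be a function of the record preceding $s_k$. Suppose it does not depend on $\theta$ and is bounded away from $0$ and $1$. Up to step $n$,
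$$\Lambda_n(\theta)=\prod_{k\le n}\frac{\ell_k(\Phi_k(y_k^\theta))}{\ell_k(\nu_k)}$$
is the density of $\mathbb P_\theta$ with respect to the law under which the bits are generated with probabilities $\nu_k$.

Suppose a set $\mathcal S$ of plants depends measurably on the record up to step $n$, and has volume at most $V$ for every record. Changing measure and applying Fubini's theorem gives
$$\int\mathbb P_\theta\big(\theta\in\mathcal S,\ \log\Lambda_n(\theta)\le x\big)\,d\theta\le e^xV.\tag{23}$$

*Proof of (a).* The matrix $S_\theta$ is invertible when $A$ and $B$ are coprime and $\deg A=p$. Indeed, $A(B'-B)=(A'-A)B$ then forces $A$ to divide $A'-A$. The latter has degree at most $p$ and zero constant term, so $A'=A$ and $B'=B$. Thus $S_\theta$ is invertible for almost every plant.

Fix $0<\epsilon<1/4$ and a stable minimum-phase plant $\theta_0$ with $S_{\theta_0}$ invertible. Let $\mathcal K$ be a small closed ball about $\theta_0$ on which both properties persist.

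*Step 1: the comparison law.* Put $e_k^0=y_k^{\theta_0}-y_k^*$. For constants $0<\rho<\bar\rho$, define
$$\nu_k=\begin{cases}\Phi_k(y_k^{\theta_0}),&\rho<|e_k^0|\le\bar\rho,\\ \mu_k^*,&\text{otherwise.}\end{cases}$$
We can choose $\rho$, $\bar\rho$, $\eta$ and $C_2$, independently of $\mathcal K$, so that
$$\mathrm{KL}(\mu_k,\nu_k)\le\tfrac12(1+\epsilon)\mathcal I_ke_k^2+C_2\,I(|e_k-e_k^0|>\eta).\tag{24}$$
To see this, take $\eta\le\min\{1,\rho/2\}$ and suppose first that $|e_k-e_k^0|\le\eta$. There are three cases.

- If $|e_k^0|\le\rho$, then $|e_k|\le2\rho$, and (18) gives (24) for small $\rho$.
- If $|e_k^0|>\bar\rho$, the divergence is at most $\log(1/\kappa)$. This is at most $\mathcal I_ke_k^2/2$ for large $\bar\rho$.
- Otherwise $|e_k|\ge\rho/2$, and the divergence is at most $C_{\bar\rho}\eta^2$. This is at most $\mathcal I_ke_k^2/2$ for small $\eta$.

The divergence is always bounded by a constant depending on $\bar\rho$, and we take $C_2$ to be this constant. This proves (24).

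Let $A_0,B_0$ be the polynomials of $\theta_0$. Then
$$e_k^0-e_k=H(z)(y_k^*+e_k),\qquad H=\frac{AB_0}{A_0B}-1.$$
By shrinking $\mathcal K$, we can make the coefficients of $H$ have absolute sum at most any prescribed $\delta\le\eta/(2K)$. Then $|e_k^0-e_k|>\eta$ implies $|H(z)e_k|>\eta/2$. Hence
$$\#\{k\le n:|e_k^0-e_k|>\eta\}\le4\delta^2\eta^{-2}\sum_{k\le n}e_k^2.$$
For small $\delta$, (24) and Lemma 7 give, for every $\theta\in\mathcal K$,
$$\log\Lambda_n(\theta)\le\tfrac12(1+3\epsilon)\mathcal E_n+O(1)\qquad\mathbb P_\theta\text{-a.s.}\tag{25}$$

*Step 2: few plants track well.* Let $n_j=\min\{n:L_n\ge j\}$. Let $\mathcal S_j$ consist of the plants in $\mathcal K$ for which the recorded inputs give $\mathcal E_{n_j}\le j$.

Take $\theta,\theta'\in\mathcal S_j$, with errors $e$ and $e'$. Since the plants are at rest, (9) gives
$$(AB'-A'B)y_k^*=A'Be_k'-AB'e_k.$$
By (22), the difference $x=\theta'-\theta$ satisfies $x^\top S_\theta^\top R_{n_j}S_\theta x\le Cj$. Thus $\mathcal S_j$ has volume at most $Cj^{d/2}e^{-j/2}$.

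Apply (23) with the threshold $(1-\epsilon/2)j/2$. The resulting bounds $Cj^{d/2}e^{-\epsilon j/4}$ are summable. So, for almost every $\theta\in\mathcal K$, almost surely only finitely many $j$ satisfy
$$\theta\in\mathcal S_j\quad\text{and}\quad\log\Lambda_{n_j}(\theta)\le(1-\epsilon/2)j/2.$$
By (25), both conditions hold if $j$ is large and $\mathcal E_{n_j}\le(1-4\epsilon)j$. Therefore $\mathcal E_{n_j}>(1-4\epsilon)j$ eventually.

Taking $j=\lfloor L_n\rfloor$ and using monotonicity gives $\liminf\mathcal E_n/L_n\ge1-4\epsilon$. Countably many such balls cover almost every stable minimum-phase plant. Letting $\epsilon\to0$ along a sequence proves (a).

*Proof of (b).* Discard the null set of plants for which $b_1=0$ or $A$ and $B$ have a common zero. Let $\zeta$ be a zero of $AB$ with $0<|\zeta|<1$. On the event $\Omega_0=\{J_n\to0\}$ we have $|y_k|=O(k)$. So $y(z)=\sum_{k\ge1}y_kz^k$ is analytic in the unit disc.

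*Step 1: $y(\zeta)\ne0$ almost surely on $\Omega_0$.* Put
$$x_k=-\operatorname{Re}\sum_{t<k}y_t\zeta^{t-k},\qquad x_k^*=\operatorname{Re}\sum_{i\ge0}\zeta^iy_{k+i}^*,\qquad \beta=(1-|\zeta|)^{-1}.$$
The variable $x_k$ is determined before $y_k^*$ is drawn. The martingale strong law and the ergodic theorem give, respectively,
$$\frac1n\sum_{k\le n}y_k^*[x_k]_\beta\to0,\qquad \frac1n\sum_{k\le n}y_k^*x_k^*\to1\qquad\text{a.s.}\tag{26}$$
If $y(\zeta)=0$, then $x_k=\operatorname{Re}\sum_{i\ge0}\zeta^iy_{k+i}$. Since $|x_k^*|\le\beta$, on $\Omega_0$ we would have
$$\frac1n\sum_{k\le n}\big|[x_k]_\beta-x_k^*\big|\le\sum_{i\ge0}|\zeta|^i(1+i)\sqrt{J_{n+i}}\to0.$$
This contradicts (26).

*Step 2: an exponentially small set.* Fix an integer $M$ and a closed disc $\mathcal D\subset\{0<|z|<1\}$ with rational center and radius. Put $\varrho=\max_{\mathcal D}|z|$ and $y_{[n]}^\theta(z)=\sum_{k\le n}y_k^\theta z^k$. Let $\mathcal S_n$ be the set of plants such that

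- $\|\theta\|\le M$, and $|y_k^\theta|\le Mk$ for $1\le k\le n$;
- $AB$ has a zero in $\mathcal D$;
- $|A|+|B|\ge1/M$ and $|y_{[n]}^\theta|\ge1/M$ throughout $\mathcal D$.

By Step 1, almost surely on $\Omega_0$ there is a pair $(M,\mathcal D)$ for which the true plant lies in $\mathcal S_n$ for all large $n$.

Take $\theta,\theta'\in\mathcal S_n$. By (9), the polynomial $A'By_{[n]}^{\theta'}-AB'y_{[n]}^\theta$ has no terms of degree at most $n$. It has at most $d$ other terms, each with coefficient $O(n)$. So it is bounded on $\mathcal D$ by $Cn\varrho^n$, where $C$ may depend on $M$ and $\mathcal D$.

Fix $\theta$, and evaluate at a zero $\zeta\in\mathcal D$ of $AB$. If $B(\zeta)=0$, we obtain $|B'(\zeta)|\le Cn\varrho^n$ for all $\theta'\in\mathcal S_n$. If $A(\zeta)=0$, we obtain $|A'(\zeta)|\le Cn\varrho^n$. Given the other coordinates, this confines $b_1'$ or $a_1'$ to an interval of length $Cn\varrho^n$. Hence $\mathcal S_n$ has volume at most $Cn\varrho^n$.

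Apply (23) with $\nu_k=\mu_k^*$ and the threshold $\frac n2\log(1/\varrho)$. The bounds are summable. So, for almost every $\theta$, almost surely only finitely many $n$ satisfy
$$\theta\in\mathcal S_n\quad\text{and}\quad\log\Lambda_n(\theta)\le\tfrac n2\log(1/\varrho).$$
This holds simultaneously for the countably many pairs $(M,\mathcal D)$.

On $\Omega_0$, however, Lemma 7 and the bound following (18) give $\log\Lambda_n(\theta)=o(n)$. Therefore $\mathbb P_\theta(\Omega_0)=0$. ∎

## V. Examples

In these examples the noise is i.i.d. standard Gaussian.

**Case 1: a sampled double integrator.** Zero-order-hold sampling gives $A(z)=(1-z)^2$ and $B(z)=b(1+z)$ with $b\ne0$. There is a double pole and a zero on the unit circle, so the theorem of [1] does not apply. Theorem 1 gives $e_n\to0$ and regret $O(\log n)$ for all bounded adapted references and thresholds.

**Case 2: a set point.** If $y_k^*\equiv y^*\ne0$, then $L_n=\log n+O(1)$. For a constant threshold $c$ and almost every stable minimum-phase plant at rest, Corollary 1 gives
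$$\sum_{k\le n}e_k^2\sim\frac{F(c-y^*)(1-F(c-y^*))}{f^2(c-y^*)}\,\log n\qquad\text{a.s.}$$
The constant does not depend on the orders. It equals $\pi/2$ when $c=y^*$.

**Case 3: a rich reference.** Let the reference be a deterministic $\pm1$ sequence with $\liminf\lambda_{\min}(R_n)/n>0$, and let $c_k\equiv0$. Then $L_n=(p+q)\log n+O(1)$, and $\mathcal I_k$ is constant, with $1/\mathcal I_k\approx2.28$. For almost every stable minimum-phase plant at rest, the regret is almost surely asymptotic to $(p+q)\mathcal I_1^{-1}\log n$.

By Theorem 3(a), no controller improves the constants in Cases 2 and 3 on a set of plants of positive measure.

## VI. Concluding remarks

A noisy binary sensor with known noise law permits logarithmic tracking regret for every plant with $AB\ne0$ in the open unit disc. Under the conditions of Corollary 1, the optimal weighted regret is asymptotic to $L_n$, which depends on the plant only through $p+q$.

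Algorithm 1 is an explicitly defined measurable feedback law, but unlike the algorithm of [1] it is not a finite computation at each step. It remains open whether a polynomial-time controller has the same guarantees. We have also not determined the optimal constant on the stability boundary, or treated process noise or unknown noise laws.

## Appendix

**Lemma A1** ([21]). *If $\{X_n\}$ is a nonnegative supermartingale with $X_0=1$, then $\mathbb P(\sup_nX_n\ge b)\le1/b$ for every $b>0$.*

**Lemma A2** ([22], Sections 12.13–12.14). *If $\{X_n\}$ is a square-integrable martingale with predictable quadratic variation $\langle X\rangle_n$, then almost surely $X_n$ converges on $\{\langle X\rangle_\infty<\infty\}$, and $X_n/\langle X\rangle_n\to0$ on $\{\langle X\rangle_\infty=\infty\}$.*
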